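# The Best Order of Monte-Carlo Quadrature with Independent Groups of Points

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In [1] and [2] Haber studied two estimates of the integral $I(f)$ of a function over the unit cube $G_s=[0,1]^s$. Cut $G_s$ into $N$ equal subcubes, draw $x_r$ uniformly from the $r$th, and let $x_r'$ be its reflection in the center of that subcube. The estimates are

$$J_1=\frac1N\sum_{r=1}^N f(x_r),\qquad J_2=\frac1N\sum_{r=1}^N\frac{f(x_r)+f(x_r')}2 .$$

Say that an estimate has *order* $k$ if its standard deviation $\sigma$ is $O(N^{-1/2-k/s})$. On smooth integrands $J_1$ has order 1 and $J_2$ has order 2, and in general further smoothness does not help them. In [2, §3] Haber tried, without success, to get the accuracy of $J_2$ from one point per subcube. This suggests asking for the highest order obtainable from independent single points, from independent pairs, or from independent groups of $m$ points.

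By an *$m$-point formula* we mean a signed measure $\mu=\sum_{i=1}^m w_i[x_i]$, where $[x]$ is the unit mass at $x\in G_s$ and the weights $w_i$ are real. An *$(N,m)$-estimator* is a sum

$$J(f)=\sum_{r=1}^N\mu_r(f) \tag{1}$$

of pairwise independent random $m$-point formulas, chosen without reference to $f$, whose weights have finite second moments. It is *unbiased* if $EJ(f)=I(f)$ for all bounded Borel $f$. No partition of the cube is presupposed.

For $m\ge2$ we prove that the best order of unbiased $(N,m)$-estimators, for integrands with $2m-1$ or more continuous derivatives, is exactly

$$\kappa=m+\frac{(m-1)^2}{(2m-1)s-m}. \tag{2}$$

There are no logarithmic factors. Thus independent pairs can beat $J_2$ in every dimension: their best order is $2+1/(3s-2)$. For $s\ge2$ this requires negative weights, since we also show that $J_2$ has the best order among unbiased pair estimators with nonnegative weights. Single points cannot improve on the order of $J_1$.

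TABLE I. *The exponent $a$ in $\sigma=O(N^{-a})$*

| $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $J_2$ | 5/2 | 3/2 | 7/6 | 1 |
| best for $m=2$ | 7/2 | 13/8 | 17/14 | 41/40 |
| best for $m=3$ | 11/2 | 16/7 | 29/18 | 89/68 |

Higher orders have been obtained before with larger groups. Haber [3] reached order $k$ by using in each subcube a random formula exact to degree $k-1$; see also Siegel and O'Brien [4]. For $k\ge3$ such a formula has at least $s+1$ points. The closest work to ours is that of Chopin and Gerber [5]. Their second estimator has order $m$ with $m$ collinear points per subcube, for integrands that vanish on the boundary together with their derivatives. The order (2) is strictly higher and needs no boundary condition. It does need more than $m$ derivatives, as it must by Bakhvalov's lower bound [6]. Methods that couple the subcubes, such as Owen's locally antithetic nets [7], are outside the scope of our lower bound. We know of no earlier determination of the best order for (1).

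Throughout, $A\lesssim B$ and $A=O(B)$ involve constants depending only on $m$ and $s$, and $A\asymp B$ means $A\lesssim B\lesssim A$. The norm of $C^k(G_s)$ is $\|f\|_k$, and $|\nu|$ is the total variation of a measure.

For $m\ge2$ the construction and the lower bound use the same three lengths. Given a small $h>0$, put

$$\gamma=\frac{m-1}{(2m-1)s-m},\qquad \delta=h^{1+\gamma},\qquad \ell=h^{1-(s-1)\gamma},\qquad \varepsilon=h^\kappa .$$

Direct calculation gives

$$\varepsilon=\ell^{2m-1}=h\delta^{m-1},\qquad \ell\delta^{s-1}=h^s,\qquad \ell^2\le\delta\le h\le\ell. \tag{3}$$

**2. Construction and Error Analysis.** We use groups of two kinds. Those of the first kind replace the integral over the cube by integrals along parallel lines about $\delta$ apart. They extrapolate along a ray to a fixed point, as in [5], but their nodes are much closer to each other than to that point. Those of the second kind integrate along segments of the lines, using one-parameter families of formulas like those of the classical moment problem.

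THEOREM 1. *Let $m\ge2$ and $s\ge1$. For all sufficiently large $N$ there is an unbiased $(N,m)$-estimator, with all weights $O(1/N)$, such that*

$$\sigma(J(f))\lesssim\|f\|_{2m-1}\,N^{-1/2-\kappa/s}\qquad\text{for all } f\in C^{2m-1}(G_s).$$

The randomization is always done in the following way. Let $x\mapsto\mu_x$ be a bounded measurable family of $m$-point formulas, and let $\nu=\nu^+-\nu^-$ be a finite signed measure. Draw $X^\pm$ independently from $\nu^\pm/|\nu^\pm|$, omitting a part that is zero. The two terms $\pm|\nu^\pm|\mu_{X^\pm}$ have total mean $\int\mu_x\,d\nu(x)$. Applied to $f$, each has standard deviation at most

$$|\nu|\,\sup_{x,x'}|\mu_x(f)-\mu_{x'}(f)|. \tag{4}$$

LEMMA 1. *Let $\nu$ be a signed measure on a segment in $G_s$ of length at most $\ell$. Then $\nu$ is the mean of a sum of $O(1)$ independent random $m$-point formulas, each with weights $O(|\nu|)$ and standard deviation $O(|\nu|\,\ell^{2m-1}\|f\|_{2m-1})$.*

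*Proof.* Identify the segment with $[0,1]$. For $a\in[0,1]$ choose distinct $a_2,\dots,a_m\in(0,1)\setminus\{a\}$, and consider the formula $[a]+(4m)^{-1}\sum_j[a_j]$. The Jacobian of its moments of degrees $0,\dots,2m-2$, with respect to the $m$ weights and the nodes $a_2,\dots,a_m$, is nonsingular. Indeed, up to nonzero factors it is the matrix of Hermite interpolation with a simple node at $a$ and double nodes at the $a_j$.

The implicit function theorem therefore gives, for $x\in[0,1]$ near $a$, a continuous family of $m$-point formulas $\mu_x$ on $[0,1]$ which agree on polynomials of degree at most $2m-2$ and satisfy $|\mu_x-[x]|\le\frac12$. By compactness we may partition $[0,1]$ into $O(1)$ intervals and use one such family on each.

The operator $\nu'\mapsto\int\mu_x\,d\nu'(x)$ differs from the identity by at most $\frac12$ in norm. Hence $\nu=\int\mu_x\,d\nu'(x)$ for some $\nu'$ with $|\nu'|\le2|\nu|$. Randomize separately on each interval of the partition. By Taylor's theorem the supremum in (4) is $O(\ell^{2m-1}\|f\|_{2m-1})$. ∎

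*Proof of Theorem 1.* By reflection it suffices to treat the integral over $[0,\frac12]^s$. Divide this cube into cells of side $h=1/(2K)$, with the integer $K$ so large that $H=2sh\le\frac12$. Write $x=(u,y)$, where $y\in\mathbb R^{s-1}$. If $s=1$ the reduction to lines that follows is omitted.

Fix a cell $(u_0,a)+[0,h]^s$. On the prism

$$u_0\le u\le u_0+h,\qquad y=a+H\lambda,\qquad \lambda_i\ge0,\qquad \lambda_0:=1-\sum_{i=1}^{s-1}\lambda_i>0,$$

which lies in $G_s$, put $\xi_i=\lambda_i/\lambda_0$. On the cell, $0\le\xi_i\le1$. Let $c_i=(u_0,a+He_i)$, where $e_i$ is the $i$th unit vector. Passing from $x$ to $x(\tau)=(1-\tau)x+\tau c_i$ increases $\xi_i$ by $\tau/((1-\tau)\lambda_0)$ and leaves the other $\xi_j$ unchanged.

Put $q=\delta/h$. Suppose that $\xi_i\le1$ and all $\xi_j\le m+1$ at $x$, so that $\lambda_0\asymp1$. Let $\tau_0=0$. For $1\le j<m$ choose $\tau_j$ so that the new value of $\xi_i$ is $(\lceil\xi_i/q\rceil+j)q$, which is at most $m+1$. Then

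$$|\tau_j-\tau_k|\asymp q\quad(j\ne k),\qquad 1-\tau_j\asymp1,\qquad |x(\tau_j)-x|\lesssim\delta .$$

Lagrange extrapolation to $\tau=1$ is the formula

$$\mu_x=\sum_{j=0}^{m-1}l_j\,[x(\tau_j)],\qquad l_j=\prod_{k\ne j}\frac{1-\tau_k}{\tau_j-\tau_k}.$$

It satisfies

$$|l_j|\asymp q^{1-m},\qquad |\mu_x(f)-f(c_i)|\lesssim h^m\|f\|_m, \tag{5}$$

and we may write

$$[x]=\frac{\mu_x}{l_0}-\sum_{j=1}^{m-1}\frac{l_j}{l_0}\,[x(\tau_j)]. \tag{6}$$

Let $\nu_0$ be Lebesgue measure on the cell. For $i=1,\dots,s-1$ in turn, integrate (6) against $\nu_{i-1}$. This gives

$$\nu_{i-1}=\int\mu_x\,l_0(x)^{-1}\,d\nu_{i-1}(x)+\nu_i, \tag{7}$$

where $|\nu_i|\lesssim h^s$, and $\nu_i$ is carried by points at which $\xi_1,\dots,\xi_i$ are multiples of $q$. The measure $l_0^{-1}\nu_{i-1}$ has variation $O(h^sq^{m-1})$. By (4) and (5), the integral in (7) is the total mean of two terms with weights $O(h^s)$ and standard deviations

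$$O(h^sq^{m-1}h^m\|f\|_m)=O(h^s\varepsilon\|f\|_m).$$

All the cells together contribute $O(h^{-s})$ such terms.

There remains the sum $\nu$ of the measures $\nu_{s-1}$ over all cells. Since $y$ is determined by $a$ and $\xi$, independently of $u_0$, this measure lies on $O(h^{1-s}q^{1-s})=O(\delta^{1-s})$ lines parallel to the $u$-axis. Cut each line within $G_s$ into $\lceil1/\ell\rceil$ equal segments. By (3) there are $O(h^{-s})$ segments.

Each use of (6) moves mass by $O(\delta)$ and multiplies its variation by $O(1)$. So the variation of $\nu$ on one segment is $O(\ell\delta^{s-1})=O(h^s)$. Lemma 1 represents this part of $\nu$ by $O(1)$ terms with weights $O(h^s)$ and standard deviations $O(h^s\varepsilon\|f\|_{2m-1})$.

Draw all the terms independently. Their sum is unbiased, and its variance is $O(h^s\varepsilon^2\|f\|_{2m-1}^2)$. The number of terms is at most $Ch^{-s}$, with $C=C(m,s)$. Take the largest $K$ for which $Ch^{-s}\le N$, and add zero terms as needed. Then $h\asymp N^{-1/s}$, and the theorem follows. ∎

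**3. The Lower Bound.** We now show that no arrangement does better, even with unbounded weights and polynomial integrands.

THEOREM 2. *Let $m\ge2$ and $s\ge1$. For every unbiased $(N,m)$-estimator there is a monomial $p$ of degree at most $2m+1$ such that*

$$\sigma(J(p))\gtrsim N^{-1/2-\kappa/s}.$$

The idea is that a group whose moments hardly vary can place appreciable mass only in a set of small volume. Nearby nodes may have large weights that nearly cancel, so mass will have to be measured by local moments.

We need some facts about semialgebraic sets [8]. Call a set *tame* if it is a Boolean combination of $O(1)$ polynomial inequalities, of degree $O(1)$, in $O(1)$ variables. The coefficients are unrestricted. A function is tame if its graph is. The facts are these.

- Projections of tame sets are tame, and a tame set has a tame section over its projection.
- A tame subset of $\mathbb R$ consists of $O(1)$ points and intervals.
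- The graph of a tame real function lies in the zero set of a nonzero polynomial of degree $O(1)$.
- After $O(1)$ points are removed, a tame function on an interval is $C^1$, with monotone derivative, on each remaining interval.

Cubes below have sides parallel to the axes in use, and $\pi_T$ is the projection onto the coordinates in $T$. We put $\operatorname{vol}\pi_\emptyset X=1$. The next lemma follows an argument of Davenport [9].

LEMMA 2. *Let $X\subset\mathbb R^k$ be bounded and tame, and let $a>0$. Then*

$$\operatorname{vol}(X+[-a,a]^k)\lesssim\sum_Ta^{k-|T|}\operatorname{vol}\pi_TX. \tag{8}$$

*If $X$ contains no cube of side $a$, then*

$$\operatorname{vol}X\lesssim a\sum_{|T|=k-1}\operatorname{vol}\pi_TX. \tag{9}$$

*Proof.* A line meets a tame set in $O(1)$ intervals. Thickening the set by $a$ along one axis therefore adds at most $O(a)$ times the volume of its projection along that axis. Thickening commutes with projection, so (8) follows by induction on the number of thickenings.

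For (9), take the axes in turn, and retain only those $x$ for which $x+[0,a]e_i$ lies in the current set. Each step removes at most $O(a)$ times the volume of a projection of $X$, and after $k$ steps nothing is left. ∎

LEMMA 3. *Given $O(1)$ tame functions on a cube of side $L$ in $\mathbb R^k$, $k\le2$, there is a subcube of side $\gtrsim L$ on which each of them satisfies $\sup|\phi|\lesssim\inf|\phi|$. If $k=1$, we may also require that they be $C^1$ there, with $|\phi'|\lesssim|\phi|/L$.*

*Proof.* We may treat the functions one after another. Let $\sum_ia_i(z)\phi(z)^i=0$ be a nontrivial polynomial relation of bounded degree, with zero polynomials $a_i$ omitted. Let $A_i$ be the maximum of $|a_i|$ on the cube.

By rescaling and compactness, $\prod_i|a_i|/A_i$ has maximum $\gtrsim1$. By Markov's inequality it is $\gtrsim1$ on a subcube of side $\gtrsim L$, and there $|a_i|\asymp A_i$ for all $i$.

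Where $\phi\ne0$, the largest term of the relation is comparable to another term. So at each point of the subcube either $\phi=0$, or $|\phi|\asymp(A_i/A_j)^{1/(j-i)}$ for some $i\ne j$. These alternatives define $O(1)$ tame sets. One has volume $\gtrsim L^k$, and by (9) it contains a cube of side $\gtrsim L$.

If $k=1$, shrink further so that $\phi'$ is continuous and monotone. On the middle third of the resulting interval, $|\phi'|\lesssim\sup|\phi|/L$. ∎

For a measure $\nu$ define the local moment norm

$$M_k(\nu;x,\rho)=\max_{|\alpha|<k}\rho^{-|\alpha|}\,\big|\nu\big((\cdot-x)^\alpha\big)\big| .$$

If $\nu$ has at most $k\le m$ nodes, all in a ball $B$ of radius $O(\rho)$ about $x$, then for smooth $F$

$$|\nu(F)|\lesssim M_k(\nu;x,\rho)\sum_{i<k}\rho^i\sup_B|D^iF|. \tag{10}$$

To see this, replace $F$ by its Kergin interpolant at the nodes $x_0,\dots,x_{k-1}$. By [10] this is

$$\sum_{i<k}\int D^iF\Big(\sum_{j\le i}\theta_jx_j\Big)(z-x_0,\dots,z-x_{i-1})\,d\theta,$$

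the $i$th integral being over the standard $i$-simplex. Expanding it in powers of $z-x$ gives (10).

Now fix a linear functional $\Lambda$ on the polynomials of degree at most $2m+1$. Write every $m$-point formula with exactly $m$ distinct nodes, allowing zero weights, and put

$$t=t(\mu)=\max_{|\alpha|\le2m+1}|\mu(x^\alpha)-\Lambda(x^\alpha)| .$$

Join two nodes when their distance is at most $\delta$, and call the connected components *clusters*. For a node $x$, let $\mu^x$ be the restriction of $\mu$ to the cluster of $x$. Call $x$ *heavy* if

$$t<\varepsilon M,\qquad\text{where } M=M_m(\mu^x;x,\delta). \tag{11}$$

Let $R(\Lambda)$ be the set of all points that are heavy nodes of some $m$-point formula.

LEMMA 4. *For $h\le h_0(m,s)$ and every $\Lambda$, the points within distance $(m+2)\delta$ of $R(\Lambda)$ form a set of volume $O(h^s)$.*

*Proof.* We first choose coordinates. Say that an orthonormal frame *suits* $(\mu,x)$ if each of its coordinates $u$ has the following two properties, in which $u_i=u(x_i)$:

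$$|u_i-u_j|\ge c\,|x_i-x_j|\quad\text{for all nodes } x_i,x_j; \tag{12}$$

$$|\mu^x(\chi)|\ge cM\quad\text{for some } \chi=\big((u-u(x))/\delta\big)^j,\ \ 0\le j<m. \tag{13}$$

There are a constant $0<c\le1$ and a finite list of frames, both depending only on $m$ and $s$, such that every heavy pair is suited by a frame in the list. Indeed, for some $j<m$ the form

$$e\mapsto M^{-1}\delta^{-j}\mu^x\big(\langle e,\cdot-x\rangle^j\big)$$

has largest coefficient between $1$ and $m!$ in absolute value. This form and the unit vectors along the $x_i-x_j$ range over a compact set of data. For given data, almost every frame has no axis that is a zero of the form or orthogonal to one of the vectors. The same frame serves, with a uniform constant, for nearby data. A finite subcover gives the list.

It is therefore enough to fix one frame and to consider only heavy pairs that it suits. Let $R'$ consist of the points $x$ of those pairs for which all nodes are within $h$ of $x$. Let $R''$ consist of the points $x$ of the other pairs. Both sets are tame, since $\Lambda$ and the scales enter only as coefficients.

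We note one consequence of (12) and (13). Let $S$ be a set of $k$ nodes containing the cluster of $x$, whose $u$-coordinates are within $\rho\ge\delta$ of $z=u(x)$. Let $\mu_S$ be the restriction of $\mu$ to $S$. Then

$$\Phi:=\max_{j<k}\rho^{-j}\big|\mu_S\big((u-z)^j\big)\big|\gtrsim M(\delta/\rho)^{k-1}. \tag{14}$$

For (12) allows us to multiply $\chi$ by a cutoff that is 1 at the projected cluster and 0 at the other projected nodes, so that the product has $i$th derivative $O(\delta^{-i})$. Applying (10) on the $u$-axis to this product gives (14).

(a) *The set $R'$ lies in $O(1)$ balls of radius $O(h)$.*

For a coordinate $u$ consider the polynomial $P(v)=\Lambda((u-v)^m)$. Let $x\in R'$, and use (14) with $k=m$ and $\rho=h$. By (3) and (11),

$$h^m\Phi\gtrsim\varepsilon M>t .$$

Since $\mu$ annihilates $\prod_i(u-u_i)$, we have $|\mu((u-z)^m)|\lesssim h^m\Phi$. Hence $|P(z)|\lesssim h^m\Phi$.

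If $j$ attains the maximum in (14) and $i=m-j\ge1$, then for small $h$

$$h^i|P^{(i)}(z)|\ge h^m\Phi-O(ht)\ge\tfrac12h^m\Phi>0 .$$

So $P$ is not constant, and $|P^{(i)}(z)|\gtrsim h^{-i}|P(z)|$. If $d>0$ is the distance from $z$ to the nearest complex zero of $P$, then $|P^{(i)}(z)|\le(m/d)^i|P(z)|$. Thus $z$ is within $O(h)$ of one of the at most $m$ zeros of $P$. This holds for each coordinate, and proves (a).

(b) *An interval contained in the projection of $R''$ on an axis has length $L\lesssim\ell$.*

For each $z$ in the interval choose, tamely, a pair $(\mu_z,x)$ with $u(x)=z$. Let $\eta\in(0,1)$ be a small constant, to be fixed below. For at least one of the $m$ values $\rho=m\ell\eta^{-i}$, $1\le i\le m$, no node has $\eta\rho<|u_j-z|\le\rho$. Let $S$ be the set of nodes with $|u_j-z|\le\eta\rho$, and let $k=|S|$. Then $S$ contains the cluster of $x$.

Pass to a subinterval of length $\gtrsim L$ on which $\rho$ and the index set $S$ are constant and all nodes and weights are $C^1$ in $z$. By Lemma 3 there is an interior point $z$ at which the functions

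$$n_j(z)=\mu_{z,S}\big((u-z)^j\big),\qquad (\mu_z-\Lambda)(u^j)\qquad(0\le j<2m)$$

all satisfy $|\phi'|\lesssim|\phi|/L$. Fix this point. Put $v=(u-z)/\rho$, with values $v_i$ at the nodes, and define $\Phi$ by (14).

The polynomial $\prod_{i\in S}(v-v_i)$ vanishes on $S$, and its lower coefficients are $O(\eta)$. By recursion,

$$|\mu_S(v^j)|\lesssim\eta\Phi\qquad(k\le j<2m). \tag{15}$$

Let $j<k$ attain the maximum in (14). Put $\Theta(v)=\prod_{i\notin S}(1-v/v_i)$, and let $Y$ be the Taylor polynomial of degree $k$, at $0$, of $v^{j+1}/\Theta^2$. Since $|v_i|>1$ outside $S$,

$$p:=\Theta^2Y=v^{j+1}+\sum_{k<i\le2m-k}p_iv^i,\qquad |p_i|\lesssim1 .$$

The constants here and in (15) do not depend on $\eta$. We may therefore fix $\eta$, depending only on $m$, so that

$$|\mu_S(dp/du)|\ge\Phi/(2\rho). \tag{16}$$

Then $\rho\asymp\ell$, and $\rho\le1$ for small $h$.

Hold $p$ fixed as a polynomial in $u$, and differentiate $\mu_z(p)$ with respect to $z$ at the chosen point. The nodes outside $S$ contribute nothing, because $p$ has double zeros there. Differentiating $\mu_{z,S}(p)=\sum_in_i(z)p^{(i)}(z)/i!$ gives

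$$\frac d{dz}\mu_z(p)=\mu_S(dp/du)+O(\Phi/L). \tag{17}$$

On the other hand, $\Lambda(p)$ is constant and the coefficients of $p$ in powers of $u$ are $O(\rho^{k-2m})$. So the left side of (17) is $O(t\rho^{k-2m}/L)$. By (11), (3) and (14),

$$t\rho^{k-2m}\le M\rho^{k-1}\lesssim M(\delta/\rho)^{k-1}\lesssim\Phi .$$

Now (16) and (17) give $\Phi/\rho\lesssim\Phi/L$, which proves (b).

(c) *A square contained in the projection of $R''$ on a coordinate plane has side $O(\delta)$.*

Call the two coordinates $u,y$. For each point $z$ of the square choose, tamely, a pair $(\mu_z,x)$ as in the definition of $R''$, with $x$ projecting to $z$. By Lemma 3 we may pass to a square $Q$ of comparable side $L$ on which $\sup t(\mu_z)\lesssim\inf t(\mu_z)$. We may suppose that $L\ge\delta$.

Fix $z$, and let $(u_i,y_i)$ be the projected nodes. There is a $2\times2$ matrix $B(u)$ of polynomials, of degree at most $m$ and with coefficients $O(1)$, such that

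$$B(u_i)\binom1{y_i}=0\quad(1\le i\le m),\qquad \det B(u)=\prod_i(u-u_i). \tag{18}$$

It is built by a recursion familiar in rational interpolation (compare [11]). Start with the identity. At step $i$, multiply on the left by a rotation that makes the first entry of $B(u_i)\binom1{y_i}$ vanish, and then multiply the second row by $u-u_i$.

Let $\beta(z)>0$ be the largest modulus of the entries of the second column of $B(\zeta)$, for complex $\zeta$ with $|\zeta-u(x)|\le(m+1)\delta$. For $\zeta$ different from the $u_i$, let $A_\zeta(u,y)$ be the first entry of

$$B(\zeta)^{-1}\,\frac{B(\zeta)-B(u)}{\zeta-u}\binom1y .$$

This is a polynomial of degree at most $m$, and by (18) it equals $1/(\zeta-u_i)$ at the $i$th node.

Let $\mathcal C$ be the boundary of the union of the discs of radius $c\delta/2$ about those $u_i$ that belong to the cluster of $x$. Its length is $O(\delta)$. By (12), it encloses no other $u_i$ and is at distance at least $c\delta/2$ from every $u_i$.

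Some node is farther than $h$ from $x$. For that node, and $\zeta\in\mathcal C$,

$$ch\le|u_i-u(x)|\le|u_i-\zeta|+O(\delta)\lesssim|u_i-\zeta| .$$

Hence $|\det B(\zeta)|\gtrsim h\delta^{m-1}=\varepsilon$ on $\mathcal C$, and there the coefficients of $A_\zeta$ are $O(\beta(z)/\varepsilon)$. With $\chi$ as in (13), the polynomial

$$A=\frac1{2\pi i}\oint_{\mathcal C}\chi(\zeta)A_\zeta\,d\zeta$$

has coefficients $O(\delta\beta(z)/\varepsilon)$. It equals $\chi$ on the cluster of $x$ and vanishes at the other nodes.

Now choose $z^*\in Q$ with $\beta^*:=\beta(z^*)\ge\frac12\sup_Q\beta$. Let $(a(u),b(u))$ be a row of the matrix belonging to $z^*$ in which $\beta^*$ is attained, and put

$$g(u,y)=a(u)+yb(u),\qquad \Gamma=\sup_Q|g| .$$

By (18), $g$ vanishes at every node of $\mu_{z^*}$. For any $z\in Q$ the product $Ag$ has degree at most $2m+1$. Therefore, by (11) and the choice of $Q$,

$$|\mu_z^x(\chi g)|=|(\mu_z-\mu_{z^*})(Ag)|\lesssim t(\mu_z)\,\delta\beta^*/\varepsilon\le M\delta\beta^* .$$

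Markov's inequality gives $|D^ig(z)|\lesssim\Gamma L^{-i}$. Expanding $g$ about $z$ and using (10), we find

$$\mu_z^x(\chi g)=g(z)\,\mu_z^x(\chi)+O(M\Gamma\delta/L).$$

With (13), these two estimates give

$$|g(z)|\lesssim\delta\beta^*+\Gamma\delta/L\qquad(z\in Q).$$

Finally $b=\partial g/\partial y$, so Markov's inequality and Taylor expansion at $z^*$ give $\beta^*\lesssim\Gamma/L$. Thus $0<\Gamma\lesssim\Gamma\delta/L$, which proves (c).

To finish, (b) and tameness give $\operatorname{vol}\pi_TR''\lesssim\ell$ when $|T|=1$. When $|T|\ge2$, (c) shows that $\pi_TR''$ contains no cube of side $C\delta$, for a suitable constant $C$. By (9) and induction,

$$\operatorname{vol}\pi_TR''\lesssim\ell\delta^{|T|-1}\qquad(T\ne\emptyset).$$

By (8), the $(m+2)\delta$-neighborhood of $R''$ has volume $O(\ell\delta^{s-1})=O(h^s)$. By (a), so has that of $R'$. ∎

*Proof of Theorem 2.* Put $\Lambda_r=E\mu_r$, and let $t_r$ be the quantity $t(\mu_r)$ formed with $\Lambda_r$. Take $h=c_0N^{-1/s}$ and $R=\bigcup_rR(\Lambda_r)$.

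Smooth the indicator of $\{x:\operatorname{dist}(x,R)>(m+1)\delta\}$ with a mollifier of radius $\delta$. The result $F$ satisfies $0\le F\le1$ and $|D^iF|\lesssim\delta^{-i}$ for $i<2m$. It vanishes within $(m-1)\delta$ of $R$, and equals 1 beyond distance $(m+2)\delta$. By Lemma 4, $I(F)\ge\frac12$ if $c_0=c_0(m,s)$ is small enough.

Consider any cluster of any realization of $\mu_r$. If it contains a heavy node, $F$ vanishes on it. Otherwise (10) shows that its contribution to $\mu_r(F)$ is $O(t_r/\varepsilon)$. So $|\mu_r(F)|\lesssim t_r/\varepsilon$ always.

By the Schwarz inequality and pairwise independence,

$$\sum_rEt_r\le\Big(N\sum_rEt_r^2\Big)^{1/2}\le\Big(N\sum_{|\alpha|\le2m+1}\sigma^2(J(x^\alpha))\Big)^{1/2}. \tag{19}$$

Hence

$$|EJ(F)|\lesssim\varepsilon^{-1}N^{1/2}\max_{|\alpha|\le2m+1}\sigma(J(x^\alpha)). \tag{20}$$

Since $EJ(F)=I(F)\ge\frac12$ and $\varepsilon\asymp N^{-\kappa/s}$, the theorem follows. ∎

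**4. Related Methods.** There are two narrower classes in which Haber's estimates do have the best order.

THEOREM 3. *Let $J$ be an unbiased $(N,m)$-estimator. Suppose either that $m=1$, or that $m=2$, $s\ge2$ and all weights are nonnegative. Then some monomial $p$ of degree at most $m$ has*

$$\sigma(J(p))\gtrsim N^{-1/2-m/s}.$$

*Proof.* Define $\Lambda_r$ and $t_r$ as before, but with monomials of degree at most $m$ only. Let $h=c_0N^{-1/s}$ with $c_0$ small. As in (19), it suffices to show that $\sum_rEt_r\gtrsim h^m$.

Call a realization $\mu$ of $\mu_r$ *close* if $t_r<h^m|\mu(1)|$. For a close realization $\Lambda_r(1)\ne0$, and

$$\mu(p)/\mu(1)=\Lambda_r(p)/\Lambda_r(1)+O(h^m) \tag{21}$$

for each monomial $p$ of degree at most $m$.

Let $m=1$. By (21), the nodes of the close realizations of $\mu_r$ lie in one ball of radius $O(h)$. Let $F$ be the indicator of the complement of these $N$ balls. Then $|\mu_r(F)|\le t_r/h$, and so $\frac12\le I(F)\le\sum_rEt_r/h$.

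Let $m=2$. A probability measure on two points, with mean $b$, has covariance matrix $vv^T$ for some vector $v$. A node carrying at least half its mass lies on the segment $b+[-1,1]v$.

Fix one close realization of $\mu_r$, if there is one, and let $b_0,v_0$ be its data after normalization. For any other, (21) gives $b-b_0=O(h^2)$ and $vv^T-v_0v_0^T=O(h^2)$. The last matrix is the symmetric part of $(v+v_0)(v-v_0)^T$, so that

$$|v+v_0|\,|v-v_0|\lesssim h^2 .$$

Choose the sign of $v$ so that $v\cdot v_0\ge0$. Then $|v+v_0|\ge\max(|v_0|,|v-v_0|)$, and hence $|v-v_0|\lesssim h^2/\rho$, where $\rho=\max(|v_0|,h)$. At least half the mass of every close realization thus lies in a fixed tube, whose volume is

$$O\big(\rho(h^2/\rho)^{s-1}\big)=O\big(h^s(h/\rho)^{s-2}\big)=O(h^s).$$

For small $c_0$ the union $U$ of the $N$ tubes has volume at most $\frac14$. Every realization satisfies $\mu_r(1)\le2\mu_r(U)+t_r/h^2$. Summing and taking means, we get $1\le\frac12+\sum_rEt_r/h^2$. ∎

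The case $m=1$ shows that no other choice of sampling density or weight factor could have rescued the one-point scheme of [2, §3].

One might also hope to gain by allowing bias. In sufficiently many dimensions this does not help on $C^{2m-1}$.

COROLLARY. *Let $m\ge2$ and $s\ge2m-1$. Among all $(N,m)$-estimators, biased or not, the infimum of*

$$e=\sup_{\|f\|_{2m-1}\le1}\big(E|J(f)-I(f)|^2\big)^{1/2}$$

*is $\asymp N^{-1/2-\kappa/s}$ as $N\to\infty$.*

*Proof.* Theorem 1 gives the upper bound. Unbiasedness was not used in deriving (20), and so

$$\tfrac12\le I(F)\le|EJ(F)|+e\|F\|_{2m-1}\lesssim e\,\big(\varepsilon^{-1}h^{-s/2}+\delta^{1-2m}\big).$$

The first term in parentheses dominates when $m-1+m\gamma\le s/2$. This holds for $s\ge2m-1$, since then $\gamma\le1/(4m-1)$. ∎

**5. Comment.** The error estimate of [2, §4] carries over to the estimator of Theorem 1. If each $\mu_r$ is drawn a second time independently, as $\mu_r'$, then $\frac14\sum_r(\mu_r(f)-\mu_r'(f))^2$ is an unbiased estimate of the variance of the average of the two sums.

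With $\delta=\ell=h$, the construction of Section 2 has order $m$ on all of $C^m(G_s)$, which is best possible there by [6]. We have not determined the best order on $C^k$ for $m<k<2m-1$. For pairs there is no integer $k$ in this range.

The constants in Theorem 1 grow rapidly with $m$ and $s$, and we do not claim an advantage over $J_2$ at moderate $N$. Also, some of the nodes lie on fixed lines, so the estimator is meant for integrands defined at every point, and not for general elements of $L^2$.

---

1. S. HABER, "A modified Monte-Carlo quadrature," *Math. Comp.*, v. 20, 1966, pp. 361–368.
2. S. HABER, "A modified Monte-Carlo quadrature. II," *Math. Comp.*, v. 21, 1967, pp. 388–397.
3. S. HABER, "Stochastic quadrature formulas," *Math. Comp.*, v. 23, 1969, pp. 751–764.
4. A. F. SIEGEL & F. O'BRIEN, "Unbiased Monte Carlo integration methods with exactness for low order polynomials," *SIAM J. Sci. Statist. Comput.*, v. 6, 1985, pp. 169–181.
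5. N. CHOPIN & M. GERBER, "Higher-order Monte Carlo through cubic stratification," *SIAM J. Numer. Anal.*, v. 62, 2024; arXiv:2210.01554.
6. N. S. BAKHVALOV, "Approximate computation of multiple integrals," *Vestnik Moskov. Univ. Ser. Mat. Meh. Astr. Fiz. Him.*, 1959, no. 4, pp. 3–18. (Russian)
7. A. B. OWEN, "Local antithetic sampling with scrambled nets," *Ann. Statist.*, v. 36, 2008, pp. 2319–2343.
8. L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, 1998.
9. H. DAVENPORT, "On a principle of Lipschitz," *J. London Math. Soc.*, v. 26, 1951, pp. 179–183.
10. C. A. MICCHELLI & P. MILMAN, "A formula for Kergin interpolation in $R^k$," *J. Approx. Theory*, v. 29, 1980, pp. 294–296.
11. B. BECKERMANN & G. LABAHN, "A uniform approach for the fast computation of matrix-type Padé approximants," *SIAM J. Matrix Anal. Appl.*, v. 15, 1994, pp. 804–823.
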